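# A Short Proof of the Achlioptas–McSherry Bounds for Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Achlioptas and McSherry showed that a matrix with strong spectral features can be randomly sampled or quantized with little harm to its low rank approximations. Their results rest on a tail bound for the 2-norm of a random matrix, obtained from an enumeration of closed walks and Talagrand's inequality. We give an elementary proof of this bound that needs neither. A walk is made to remember the edges it has crossed and will cross again. This dominates all moments of the random matrix by powers of one deterministic matrix, whose action is bounded by counting paths of length two. The moments are then at most those of a Gamma distribution, up to a factor of the dimension, and Markov's inequality completes the proof. All constants and failure probabilities of the original theorems are recovered.

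## 1 Introduction

Computing the best rank $k$ approximation $A_k$ of a large matrix $A$ is cheaper when $A$ is sparse or has short entries. Achlioptas and McSherry [1] proposed to enforce these properties at random. Each entry is replaced, independently, by an unbiased estimate that is usually zero or occupies a single bit. The result is $\widehat A=A+N$, where $N$ has independent zero-mean entries. A few lines of linear algebra show that $\widehat A_k$ is a good substitute for $A_k$ whenever $\|N\|_2$ is small. The difficulty lies in bounding $\|N\|_2$.

The classical route expands $\mathbf E[\mathrm{Trace}((NN^T)^q)]$ as a sum over closed walks. Only walks that cross each of their edges at least twice contribute. This is a condition on the walk as a whole, which is what makes such walks hard to count.

Suppose, however, that the walker *opens* an edge on first crossing it, *closes* it on last crossing it, and *reuses* it in between. If we record the set of open edges along with the walker's position, the permitted moves depend only on the current record. The sum over walks is then bounded by a power of a fixed matrix. To control that matrix it is enough to look two moves ahead.

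**Example:** If $\mathrm{Var}(N_{ij})\le\sigma^2$ and $|N_{ij}|\le K$, an edge crossed four times contributes at most $\sigma^2K^2$. This is the weight of the sequence open, reuse, reuse, close, when opening and closing have weight $\sigma$ and reusing has weight $K$.

### 1.1 Statement of Results

We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $M_k$ for a truncation of the Singular Value Decomposition of $M$ to its $k\geq 1$ leading terms. Logarithms are natural. Lemma 1 and Theorems 1–4 are those of [1], with the same numbers.

**Lemma 1.** *If $\widehat A=A+N$, then*
$$\|A-\widehat A_k\|_2\le\|A-A_k\|_2+2\|N_k\|_2,$$
$$\|A-\widehat A_k\|_F\le\|A-A_k\|_F+\|N_k\|_F+2\sqrt{\|N_k\|_F\|A_k\|_F}.$$

In the next three theorems $A$ is a non-zero $m\times n$ matrix with $m\le n$, and $b=\max_{ij}|A_{ij}|$. The entries of $\widehat A$ are drawn independently and $N=\widehat A-A$. We say that $N$ is *small at scale $\sigma$* if, with probability at least $1-\exp(-19(\log n)^4)$,
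$$\|N_k\|_2<4\sigma\sqrt n\quad\text{and}\quad\|N_k\|_F<4\sigma\sqrt{kn}\qquad\text{for all }k.$$

**Theorem 1** (Quantization). *Let $\widehat A_{ij}=\pm b$ with probability $\frac12\pm\frac{A_{ij}}{2b}$. If $n$ is large enough, then $N$ is small at scale $b$.*

**Theorem 2** (Uniform sampling). *Suppose $m\ge76$ and $(8\log n)^4/n\le p\le1$. Let $\widehat A_{ij}$ equal $A_{ij}/p$ with probability $p$, and $0$ otherwise. Then $N$ is small at scale $b/\sqrt p$.*

**Theorem 3** (Non-uniform sampling). *Suppose $m\ge76$ and $p>0$. Put $\tau_{ij}=p(A_{ij}/b)^2$ and*
$$p_{ij}=\min\Big\{1,\ \max\Big\{\tau_{ij},\sqrt{\tau_{ij}(8\log n)^4/n}\Big\}\Big\}.$$
*Let $\widehat A_{ij}$ equal $A_{ij}/p_{ij}$ with probability $p_{ij}$, and $0$ otherwise. Then $N$ is small at scale $b/\sqrt p$, and in expectation $\widehat A$ has at most $p\|A\|_F^2/b^2+m(8\log n)^4$ non-zero entries.*

The truncation of $p_{ij}$ at $1$ is implicit in [1]. There, all three theorems are deduced from the following one.

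**Theorem 4.** *Let $m\le n$, $m+n\ge152$ and $\sigma,\epsilon,\theta>0$. Let $N$ be an $m\times n$ matrix of independent zero-mean entries, each with variance at most $\sigma^2$ and confined to an interval of length*
$$K=\left(\frac{\log(1+\epsilon)}{2\log(m+n)}\right)^2\sigma\sqrt{m+n}.$$
*Then*
$$\Pr\left[\|N\|_2\ge2(1+\epsilon+\theta)\sigma\sqrt{m+n}\right]<2\exp\left(-\frac{16\theta^2}{\epsilon^4}(\log n)^4\right).$$

We obtain all four by substitution in a single inequality, which assumes no relation among its parameters.

**Theorem 5.** *Let $\sigma,K>0$. Let $N$ be an $m\times n$ matrix of independent zero-mean entries, each with variance at most $\sigma^2$ and confined to an interval of length $K$. For every $t\ge0$,*
$$\Pr\left[\|N\|_2\ge2\sigma\sqrt{m+n}+2Kt\right]\le m\,e^{-t^2}.$$

### 1.2 Related Work

The proof of Theorem 4 in [1] bounds the median of $\|N\|_2$ by Vu's refinement [13] of the walk encoding of Füredi and Komlós [7]. It then applies the concentration theorem of Alon, Krivelevich and Vu [2], which is derived from Talagrand's inequality. We keep from this tradition the trace expansion and the habit of classifying steps by how an edge is being visited.

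Bandeira and van Handel [4] replaced the encoding by a comparison with a smaller Gaussian matrix. Latała, van Handel and Youssef [10] extended the comparison to bounded entries that need not be symmetrically distributed. Inequalities of the form of Theorem 5 are known from these papers, apart from the values of the constants. Our contribution is the proof.

Closest to that proof are several recent papers that represent a random matrix by a deterministic operator on polynomials of low degree. Heidary [8] does so for sparse subspace embeddings. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3] do so for Gaussian matrices, splitting the operator into a creation part and its adjoint. Meller [11] treats independent entries with regularly growing moments. He extends an argument of Fang for random signs, described in [11], that keeps track of the entries used an odd number of times.

The strategy of passing to a deterministic operator and bounding its parts at low degree is therefore not new. Our three moves correspond to the creation, annihilation and preservation operators of quantum probability [9], and inequality (7) below is a discrete counterpart of the creation estimate in [3]. What we add is that one explicit operator dominates all the entry distributions in question, that its preservation part yields to the same two-step count, and that the resulting moments give the entire tail bound.

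### 1.3 Paper Outline

Section 2 disposes of the linear algebra. Section 3, which can be read on its own, proves Theorem 5. Section 4 makes the substitutions that give Theorems 1–4. Section 5 compares the proof with the other available ones.

## 2 Proof of Lemma 1

The 2-norm bound is proved as in [1]. The triangle inequality and the optimality of $\widehat A_k$ give
$$\|A-\widehat A_k\|_2\le\|N\|_2+\|\widehat A-\widehat A_k\|_2\le\|N\|_2+\|\widehat A-A_k\|_2\le2\|N\|_2+\|A-A_k\|_2,$$
and $\|N\|_2=\|N_k\|_2$.

For the Frobenius bound, recall that $\|M_k\|_F$ is the maximum of the entrywise inner product $\langle M,D\rangle$ over matrices $D$ of rank at most $k$ with $\|D\|_F\le1$. In particular it is subadditive in $M$. Writing $\alpha=\|A_k\|_F$, $\beta=\|\widehat A_k\|_F$ and $\nu=\|N_k\|_F$, we have
$$\langle A,\widehat A_k\rangle=\beta^2-\langle N,\widehat A_k\rangle\ge\beta^2-\nu\beta\qquad\text{and}\qquad\alpha\le\beta+\nu.$$
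The first relation gives (1). The second, with $\alpha^2-z^2\le2\alpha(\alpha-z)$ at $z=\beta-\nu$, gives (2).
$$\|A-\widehat A_k\|_F^2\le\|A\|_F^2-\beta^2+2\nu\beta=\|A-A_k\|_F^2+\nu^2+\alpha^2-(\beta-\nu)^2\tag{1}$$
$$\le\|A-A_k\|_F^2+\nu^2+4\alpha\nu.\tag{2}$$
The lemma follows because the square root is subadditive. □

## 3 Random Matrices

Let $N$ be as in Theorem 5. Identify its entries with the edges of the complete bipartite graph whose two sides are the $m$ rows and the $n$ columns. A *state* is a pair $(u,S)$, where $u$ is a vertex and $S$ is a set of edges. From $(u,S)$ we allow the following moves along an edge $e=uv$.

| Move | Allowed if | Leads to | Weight |
|---|---|---|---|
| open | $e\notin S$ | $(v,S\cup\{e\})$ | $\sigma$ |
| close | $e\in S$ | $(v,S\setminus\{e\})$ | $\sigma$ |
| reuse | $e\in S$ | $(v,S)$ | $K$ |

Let $U$ be the matrix, indexed by states, with $U_{ss'}=1$ if an opening move leads from $s$ to $s'$, and $U_{ss'}=0$ otherwise. Define $R$ in the same way from the reusing moves. The reverse of an opening move is a closing move, and the reverse of a reusing move is a reusing move. Hence the matrix of weights is the symmetric matrix
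$$W=\sigma U+\sigma U^T+KR.$$
These matrices act on row vectors, whose Euclidean norm we write $\|\cdot\|$. For a row $i$ of $N$, let $\delta_i$ be the indicator vector of the state $(i,\emptyset)$.

**Lemma 2.** *For every integer $q\ge1$,*
$$\mathbf E\big[\|N\|_2^{2q}\big]\le\sum_{i=1}^m\|\delta_iW^q\|^2.$$

*Proof.* We have
$$\|N\|_2^{2q}\le\mathrm{Trace}\big((NN^T)^q\big)=\sum_{\text{walks}}\ \prod_eN_e^{\ell_e}.\tag{3}$$
The sum is over closed walks of length $2q$ starting at a row, the product is over the distinct edges of the walk, and $\ell_e$ counts the crossings of $e$ in either direction. By independence, a term with some $\ell_e=1$ has expectation zero. Each entry lies in an interval of length $K$ containing its mean $0$, so $|N_e|\le K$. Every other term therefore has expectation at most
$$\prod_e\sigma^2K^{\ell_e-2}.\tag{4}$$

Given such a walk starting at $i$, open each edge at its first crossing, close it at its last, and reuse it at all others. This is a sequence of $2q$ allowed moves from $(i,\emptyset)$ back to $(i,\emptyset)$, and the product of their weights is (4). Distinct walks give distinct sequences, and all weights are non-negative. So the walks starting at $i$ contribute at most $\delta_iW^{2q}\delta_i^T=\|\delta_iW^q\|^2$. □

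The next lemma contains all the counting that we need.

**Lemma 3.** *Let $x$ be supported on states $(u,S)$ with $|S|\le h$ and with $u$ on one fixed side of the graph. Then*
$$\|xW\|\le\left(\sigma\sqrt{m+h}+\sigma\sqrt{n+h}+K\sqrt h\right)\|x\|.\tag{5}$$

*Proof.* By symmetry we may assume that the fixed side is that of the rows. For $B\in\{U,R\}$, the symmetry of $BB^T$ and the inequality $2x_sx_{s'}\le x_s^2+x_{s'}^2$ give Schur's bound
$$\|xB\|^2=\sum_{s,s'}(BB^T)_{ss'}\,x_sx_{s'}\le\sum_sx_s^2\sum_{s'}(BB^T)_{ss'}.\tag{6}$$
The inner sum counts the ways of making, from $s=(u,S)$, a move of $B$ followed by a move of $B^T$. Such a pair of moves $u\to v\to w$ is determined by its second edge, since $v$ is the column end of that edge and $w$ is its row end.

If we open and then close, the second edge lies in $S$ or is one of the $n$ edges at $u$. If we reuse twice, it lies in $S$. Thus
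$$\|xU\|\le\sqrt{n+h}\,\|x\|,\tag{7}$$
$$\|xR\|\le\sqrt h\,\|x\|.\tag{8}$$
Finally, $y=xU^T$ is supported on states with a column vertex and at most $h$ edges. Applying (7) with the two sides exchanged, we get
$$\|y\|^2=\langle x,yU\rangle\le\sqrt{m+h}\,\|x\|\,\|y\|,$$
so $\|xU^T\|\le\sqrt{m+h}\,\|x\|$. The triangle inequality now gives (5). □

*Proof of Theorem 5.* Each entry is within $K/2$ of a constant, so its variance is at most $K^2/4$. Decreasing $\sigma$ only strengthens the conclusion, so we may assume $\sigma\le K/2$. Put $\rho=\sigma\sqrt{m+n}/K$. By Cauchy–Schwarz with weights $\frac14,\frac14,\frac12$, the square of the factor in (5) is at most
$$4\sigma^2(m+h)+4\sigma^2(n+h)+2K^2h\le4K^2(\rho^2+h).$$
Every move changes side and adds at most one edge, so Lemma 3 applies to $x=\delta_iW^h$ for $h=0,\dots,q-1$. With $Z=\|N\|_2/(2K)$, Lemma 2 therefore gives
$$\mathbf E[Z^{2q}]\le m\,\rho^2(\rho^2+1)\cdots(\rho^2+q-1).\tag{9}$$
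Multiplying by $\lambda^q/q!$ and summing the binomial series, we find $\mathbf E[e^{\lambda Z^2}]\le m(1-\lambda)^{-\rho^2}$ for $0\le\lambda<1$. Markov's inequality with $\lambda=t/(\rho+t)$ yields
$$\Pr[Z\ge\rho+t]\le m\,(1+t/\rho)^{\rho^2}e^{-t(\rho+t)}\le m\,e^{-t^2}.\qquad\square$$

## 4 Sampling and Quantization

*Proof of Theorem 4.* Let $d=m+n$ and $\rho=\sigma\sqrt d/K=(2\log d/\log(1+\epsilon))^2$. The event in question is that of Theorem 5 with $t=(\epsilon+\theta)\rho$, so its probability is at most
$$m\,e^{-(\epsilon\rho)^2}\cdot e^{-(\theta\rho)^2}.$$
Since $\log(1+\epsilon)\le2\log(1+\sqrt\epsilon)\le2\sqrt\epsilon$, we have $(\epsilon\rho)^2\ge(\log d)^4\ge\log m$. Since $\log(1+\epsilon)\le\epsilon$, we have $(\theta\rho)^2\ge16\theta^2(\log n)^4/\epsilon^4$. This gives the stated bound with a factor of $2$ to spare. □

*Proof of Theorems 1–3.* Let $L=\sigma^2n/K^2$ and take $t=(2-\sqrt2)\sqrt L$ in Theorem 5. As $m\le n$ and $(2-\sqrt2)^2>1/3$,
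$$\Pr\left[\|N\|_2\ge4\sigma\sqrt n\right]\le m\,e^{-L/3}.\tag{10}$$
Moreover, $\|N_k\|_2=\|N\|_2$ and $\|N_k\|_F\le\sqrt k\,\|N\|_2$. So $N$ is small at scale $\sigma$ whenever $n\ge3$ and $L\ge60(\log n)^4$. In each theorem $\mathbf E[\widehat A]=A$, and it remains to identify $\sigma$ and $K$.

1. For quantization take $\sigma=b$ and $K=2b$. Then $L=n/4$, which is large enough for $n\ge2\times10^7$.

2. For uniform sampling take $\sigma=b/\sqrt p$ and $K=b/p$. Then $L=pn\ge(8\log n)^4$.

3. For non-uniform sampling write $L_0=(8\log n)^4$. If $p_{ij}\in\{0,1\}$, then $N_{ij}=0$. Otherwise $N_{ij}$ has variance at most $A_{ij}^2/\tau_{ij}=b^2/p$, and its two values differ by
$$|A_{ij}|/p_{ij}\le|A_{ij}|\Big/\sqrt{\tau_{ij}L_0/n}=b\sqrt{n/(pL_0)}.$$
Taking these bounds as $\sigma^2$ and $K$ gives $L=L_0$. Summing $p_{ij}\le\tau_{ij}+L_0/n$ over all entries bounds the expected number that are non-zero. □

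**Remark 1.** By (10), the quantity $(8\log n)^4$ in Theorems 2 and 3 can be replaced by $3\log(m/\eta)$ if failure probability $\eta\in(0,1)$ is acceptable. The error bounds do not change.

## 5 Comparison with Related Work

The proof of Theorem 5 uses the trace expansion, Cauchy–Schwarz, the binomial series and Markov's inequality. The other routes to Theorem 4 that we know need substantially more, or reach a weaker conclusion.

*Enumeration and moment comparison.* The original argument imports both the encoding of [7, 13] and Talagrand's inequality. The method of [4, 10] avoids the encoding. In its place it sorts walks by shape, compares each shape with its counterpart in an auxiliary random matrix, and bounds the norm of that matrix by a separate argument involving concentration of measure. In our proof the auxiliary matrix is deterministic, and its whole analysis is Lemma 3.

*Matrix Bernstein inequalities.* Given such an inequality, entrywise sampling has a short analysis, as Drineas and Zouzias [6] showed. Its leading term has order $\sigma\sqrt{n\log n}$, so it does not give the bound $4\sigma\sqrt n$.

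*Gaussian comparison.* The universality theorems of Brailovskaya and van Handel [5] and the comparison theorem of Tropp [12] give the right leading term once the Gaussian case is known. The latter has the shorter proof, but rests on Stahl's theorem on the trace exponential. Its tail is also of Bernstein type, which in (10) would give an exponent of order $\sqrt L$ rather than $L$. A further concentration inequality is thus needed for the probabilities in Theorems 2–4.

*Operator methods.* The random matrix bounds of [3] concern the expected norm of Gaussian matrices. They must be combined with a transfer to bounded entries and with a tail estimate. The bound of [11] loses powers of a moment regularity constant, which is at least of order $p^{-1/2}$ for entries sampled with probability $p$. Its proof splits the operator according to whether a new *vertex* is reached, and treats the remaining blocks with a net and a hypercontractive inequality. Splitting according to *edges* leaves only $R$, for which the count (8) suffices. Because that count grows as $\sqrt h$, the moment bound (9) is subgaussian at every order, and no concentration theorem is required.
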